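\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of Practical Fixed-Time Tracking for Constrained
Nonlinear Systems under a Neural Approximation Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the practical fixed-time tracking
theorem of Gong, Wang, Jiang, Wang and Ji for state-constrained nonlinear
systems. The controller and adaptive laws are theirs. As in their analysis,
the neural approximation is assumed valid along the solution, and the
self-triggered rule must use a valid bound on the rate of the control signal.
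We replace the composite Lyapunov function by the largest backstepping error,
which satisfies one scalar differential inequality. A single sign property
covers all four triggering strategies. The bounds on the estimation errors
and on the slope of the state transformation, which the original proof
assumes, become conclusions. The settling-time bound is no larger than the
original one. The residual radius is different: it depends only on the design
parameters, the approximation constants and a lower bound for the initial
estimates.
\end{abstract}

\section{Introduction}

Backstepping is a standard design method for uncertain nonlinear systems
\cite{kkk}, and it is often combined with radial basis function neural
networks (RBFNNs) that model the unknown terms. State constraints can be
included through a logarithmic change of variables, which reduces constraint
satisfaction to boundedness \cite{zhang}.

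Event-triggered control limits how often the input is updated. Fixed,
relative and switched thresholds were developed for adaptive backstepping in
\cite{xing}, and a switched self-triggered design appears in \cite{wang}.
Gong \emph{et al.} \cite{gong} apply four such strategies to a constrained
system. Their Theorem~1 asserts closed-loop stability and practical tracking
after a fixed time.

Fixed-time proofs usually rest on the two-power Lyapunov inequality of
\cite{polyakov}. The proof in \cite{gong}, drawing on \cite{wang,ba}, aims at
$\dot V\le-aV^q-bV^p+c$ for a function $V$ that contains the parameter
estimation errors. The adaptive laws have only linear leakage, so both powers
of these errors must be added and subtracted. The remainder is treated by a
weighted Young inequality, an assumed bound on the estimation errors and a
case distinction. An alternative is to put the two powers into the adaptive
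law \cite{guo}, which changes the design and needs further power
inequalities.

This paper leaves the estimation errors out of the convergence argument.
The ingredients have precedents. Nonlinear damping is known to give
boundedness without help from adaptation \cite{kkk}. Nonnegativity of the
estimates is a familiar fact, used for example in \cite{guo}. Maxima serve as
Lyapunov functions in small-gain theory \cite{jiang}, including its
fixed-time version \cite{tang}. Our contribution is to show that, under the
approximation hypothesis of \cite{gong} (Assumption~\ref{as} below), these
ideas give the following simplifications.
\begin{itemize}
\item One inequality for $\max_i|z_i|$, where the $z_i$ are the backstepping
errors, replaces both the recursive Lyapunov construction and the stability
proof. No Young or power-mean inequality is used, and no stability criterion
is quoted.
\item One sign property replaces the four Lyapunov estimates for the
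triggering strategies. The self-triggered case needs the rate bound stated in
Case~4.
\item Two a priori bounds assumed in \cite{gong} are proved, and accumulation
of the update times is excluded.
\end{itemize}

Section~\ref{s2} states the model and the hypothesis. Section~\ref{s3}
recalls the controller and proves the theorem. Section~\ref{s4} verifies the
hypothesis in two examples, and Section~\ref{s5} closes the paper.

\section{Problem Formulation and Preliminaries}\label{s2}

\subsection{System Model}

The plant is
\begin{equation}\label{plant}
\begin{cases}
\dot x_i=h_i(x_1,\dots,x_{i+1}),\quad 1\le i<n,\\
\dot x_n=g(t)+h_n(x_1,\dots,x_n),\\
y=x_1,
\end{cases}
\end{equation}
with input $g$ and unknown smooth functions $h_i$. The constraints
$-\rho_{i1}<x_i<\rho_{i2}$ hold at $t=0$ and are to be preserved. The bounds
$\rho_{i1},\rho_{i2}$ are constants or smooth functions of time, with values
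in $(0,\bar\rho]$. Put\footnote{We correct evident misprints in \cite{gong}.
The output is $x_1$, as in the design and example there. The denominator in
the logarithm contains the upper bound. Both basis vectors in the $i$th
adaptive law are evaluated at $Z_i$. Powers of the errors are signed.}
\begin{equation}\label{map}
\begin{aligned}
w_i&=\log\frac{\rho_{i1}+x_i}{\rho_{i2}-x_i},\\
\Delta_i&=\frac{\partial w_i}{\partial x_i}
=\frac{e^{w_i}+e^{-w_i}+2}{\rho_{i1}+\rho_{i2}}\ge\frac{2}{\bar\rho}.
\end{aligned}
\end{equation}
The constraints hold as long as $w$ is finite. In these variables,
\begin{equation}\label{w}
\dot w_i=w_{i+1}+L_i\ \ (i<n),\qquad \dot w_n=\Delta_ng+L_n.
\end{equation}
Here $L_i=\Delta_ih_i+\partial w_i/\partial t-w_{i+1}$, with $w_{n+1}=0$, is
smooth in $(t,w)$. The reference $x_r$ is smooth and satisfies the first
constraint. Its image $w_s$ under the first map in \eqref{map} is bounded,
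and so is $\dot w_s$.

\subsection{RBFNNs}

The $i$th network has a basis vector $\Omega_i(Z_i)$ with $N_i$ locally
Lipschitz entries taking values in $[0,1]$. This covers Gaussians and the
basis printed in \cite{gong}. The input $Z_i$ lists signals among
$w_1,\dots,w_i$, the estimates $\hat\varphi_1,\dots,\hat\varphi_{i-1}$
defined below, and $w_s$ and its derivatives. For a design constant $u_i>0$,
write
\[
S_i=\frac{\|\Omega_i(Z_i)\|^2}{2u_i^2},\qquad
0\le S_i\le\bar S_i:=\frac{N_i}{2u_i^2}.
\]

We use a weak form of an inequality from \cite{pi}.

\begin{lemma}\label{tanh}
For $s\in\mathbb R$ and $\Phi>0$, $s\tanh(s/\Phi)\ge|s|-\Phi/2$.
\end{lemma}
\begin{proof}
With $\eta=|s|/\Phi$, we have
$\eta(1-\tanh\eta)=2\eta/(e^{2\eta}+1)\le2\eta/(2+2\eta^2)\le1/2$.
\end{proof}

The next hypothesis is the one used in the Appendix of \cite{gong}, on which
all the Lyapunov estimates there depend. It concerns the same lumped
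uncertainties $U_i$, recalled in \eqref{U}.

\begin{assumption}\label{as}
There are constant vectors $H_i$ and constants $\lambda_i$ such that, almost
everywhere along the solution, $U_i=H_i^T\Omega_i(Z_i)+\varpi_i$ with
$|\varpi_i|\le\lambda_i$.
\end{assumption}

We need only its consequence
\begin{equation}\label{M}
|U_i|\le M_i:=\sqrt{N_i}\,\|H_i\|+\lambda_i.
\end{equation}

\section{Controller and Trigger Analysis}\label{s3}

\subsection{Controller Design}

Write $\sg{s}{\kappa}=|s|^\kappa\sgn s$, with value $0$ at $s=0$. Let
$0<p<1<q$, and let $k_{1,i},k_{2,i},\varepsilon_i,\tau_i$ be positive. The
errors are $z_1=w_1-w_s$ and $z_i=w_i-\alpha_{i-1}$ for $2\le i\le n$. With
$v_i=-k_{1,i}\sg{z_i}{2q-1}-S_i\hat\varphi_iz_i$, the control and adaptive
laws of \cite{gong} are
\begin{gather}
\alpha_1=v_1+\dot w_s,\quad \alpha_i=v_i\ (1<i<n),\quad
\alpha_n=\frac{v_n}{\Delta_n},\label{alpha}\\
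\dot{\hat\varphi}_i=\varepsilon_iS_iz_i^2-\tau_i\hat\varphi_i.\label{adapt}
\end{gather}
For $n=1$, take $\alpha_1=(v_1+\dot w_s)/\Delta_1$. With $z_0=\alpha_0=0$,
the lumped uncertainties are
\begin{equation}\label{U}
U_i=L_i-\dot\alpha_{i-1}+z_{i-1}+\tfrac12z_i+k_{2,i}\sg{z_i}{2p-1}.
\end{equation}
Set $z_{n+1}=\Delta_n(g-\alpha_n)$. Substitution (see the Appendix) gives,
for $1\le i\le n$ and almost every $t$,
\begin{equation}\label{z}
\begin{split}
\dot z_i={}&z_{i+1}-z_{i-1}-(\tfrac12+S_i\hat\varphi_i)z_i+U_i\\
&-k_{1,i}\sg{z_i}{2q-1}-k_{2,i}\sg{z_i}{2p-1}.
\end{split}
\end{equation}

\subsection{Event-Triggered Strategies}

Without triggering, $g=\alpha_n$. With triggering, $g(t)=d(t_j)$ on
$[t_j,t_{j+1})$, where $t_1=0$ and the command $d$ is given below. Let
$e=d-g$ and $\Phi>0$.

\textbf{Case 1:} \emph{Fixed threshold.} For $\bar\vartheta>\vartheta>0$, an
update occurs when $|e|$ reaches $\vartheta$, and
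\begin{equation}\label{fixed}
d=\alpha_n-\bar\vartheta\tanh\frac{z_n\bar\vartheta}{\Phi},\qquad
|e|\le\vartheta.
\end{equation}

\textbf{Case 2:} \emph{Relative threshold.} For $0<\theta<1$ and
$\bar\vartheta_1>\vartheta_1>0$, an update occurs when $|e|$ reaches
$\theta|g|+\vartheta_1$, and
\begin{equation}\label{rel}
\begin{gathered}
d=-(1+\theta)\Big(\alpha_n\tanh\frac{z_n\alpha_n}{\Phi}
+\bar\vartheta_1\tanh\frac{z_n\bar\vartheta_1}{\Phi}\Big),\\
|e|\le\theta|g|+\vartheta_1.
\end{gathered}
\end{equation}
This includes the range $\bar\vartheta_1>\vartheta_1/(1-\theta)$ of
\cite{gong}.

\textbf{Case 3:} \emph{Switched threshold.} Each interval $[t_j,t_{j+1})$
uses the command and threshold of either Case~1 or Case~2. In \cite{gong} the
choice depends on the size of $|g|$. Any selection rule is allowed here.

\textbf{Case 4:} \emph{Self-triggering.} The command is that of Case~2, and
for a design constant $\pi>0$,
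\[
t_{j+1}=t_j+\frac{\theta|g(t_j)|+\vartheta_1}{\max\{D_j,\pi\}}.
\]
In place of $D_j$, \cite{gong} writes $|\dot d(t)|$ without specifying $t$.
We take $D_j$ to be a bound for $|\dot d|$ on $[t_j,t_{j+1})$. Integration
then gives the error bound in \eqref{rel}, which the analysis in \cite{gong}
also needs; see Remark~\ref{self}. Solely to exclude accumulation of updates,
we require the $D_j$ to stay bounded while time and the closed-loop signals
do.

Let $\delta=\Phi/(\bar\vartheta-\vartheta)$ in Case~1 and
$\delta=\Phi/(\bar\vartheta_1-\vartheta_1)$ in Cases~2 and~4. In Case~3 let
$\delta$ be the larger of the two, and without triggering let $\delta=0$.

\begin{lemma}\label{sign}
If $|z_n|\ge\delta$, then $z_nz_{n+1}\le0$.
\end{lemma}
\begin{proof}
Since $\Delta_n>0$, we must show that $z_ng\le z_n\alpha_n$. This is clear if
$g=\alpha_n$. Under \eqref{fixed}, Lemma~\ref{tanh} gives
\[
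z_n(g-\alpha_n)\le\Phi/2-(\bar\vartheta-\vartheta)|z_n|\le0.
\]
Under \eqref{rel}, Lemma~\ref{tanh} and
$\bar\vartheta_1|z_n|-\Phi\ge\vartheta_1|z_n|$ give
$z_nd\le-(1+\theta)(|z_n\alpha_n|+\vartheta_1|z_n|)$. Hence
\[
z_ng-\theta|z_ng|\le z_nd+\vartheta_1|z_n|\le-(1+\theta)|z_n\alpha_n|.
\]
As $\theta<1$, this forces $z_ng\le0$. The left side therefore equals
$(1+\theta)z_ng$, and $z_ng\le-|z_n\alpha_n|\le z_n\alpha_n$.
\end{proof}

\subsection{Stability Analysis}

Fix $I\in(0,1)$, and choose $\nu\ge0$ with $\hat\varphi_i(0)\ge-\nu$ for all
$i$. For nonnegative initial estimates one can take $\nu=0$. Put
$\ell_i=\frac32+\nu\bar S_i$, and let $r>0$ satisfy
\begin{equation}\label{r}
r\ge\delta,\qquad (1-I)k_{1,i}r^{2q-1}\ge\ell_ir+M_i\quad\text{for all }i.
\end{equation}
Since $2q-1>1$, such an $r$ exists for all positive gains, and \eqref{r}
remains true when $r$ is increased. With $k_1=\min_ik_{1,i}$ and
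$k_2=\min_ik_{2,i}$, define
\begin{equation}\label{T}
T=\frac1{2Ik_1(q-1)}+\frac1{2k_2(1-p)}.
\end{equation}

\begin{theorem}\label{main}
Let the plant \eqref{plant} be controlled by \eqref{alpha} and \eqref{adapt},
with $g=\alpha_n$ or with any of Cases~1--4 as stated above. Under
Assumption~\ref{as}, the solution exists for all $t\ge0$ and satisfies the
constraints, the signals $x_i,w_i,z_i,\hat\varphi_i,\alpha_i,d,g$ are
bounded, and the update times do not accumulate. Moreover,
\begin{equation}\label{claim}
\max_{1\le i\le n}|z_i(t)|\le r,\quad |y(t)-x_r(t)|\le\frac{\bar\rho\,r}{2}
\quad\text{for }t\ge T.
\end{equation}
\end{theorem}

\begin{proof}
Let $[0,t^*)$ be the maximal interval on which the solution exists with
locally finitely many updates. By \eqref{adapt},
\begin{equation}\label{filter}
\hat\varphi_i(t)=e^{-\tau_it}\hat\varphi_i(0)
+\varepsilon_i\!\int_0^t\!e^{-\tau_i(t-s)}S_iz_i^2\,ds\ge-\nu.
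\end{equation}

\textbf{Step 1: The largest error.} The functions $z_1,\dots,z_n$ and
$m=\max_{1\le i\le n}|z_i|$ are locally Lipschitz. So at almost every $t$
they are differentiable and \eqref{M} and \eqref{z} hold. Take such a $t$
with $m(t)>r$. Choose $i$ with $|z_i(t)|=m(t)$, and let $\sigma=\sgn z_i(t)$.
The function $m-\sigma z_i$ is nonnegative and vanishes at $t$, so
$\dot m=\sigma\dot z_i$ there. We have $-\sigma z_{i-1}\le m$ and
$\sigma z_{i+1}\le m$, the latter by Lemma~\ref{sign} when $i=n$. Thus
\eqref{z}, \eqref{M} and \eqref{filter}, followed by \eqref{r}, give
\begin{equation}\label{key}
\begin{split}
\dot m&\le\ell_im+M_i-k_{1,i}m^{2q-1}-k_{2,i}m^{2p-1}\\
&\le-Ik_1m^{2q-1}-k_2m^{2p-1}=:-F(m).
\end{split}
\end{equation}
Hence $\max\{m,r\}$ is nonincreasing. If $m(t)>r$, then $m>r$ on all of
$[0,t]$, and integrating \eqref{key} yields
\[
t\le\int_{m(t)}^{m(0)}\!\frac{ds}{F(s)}
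<\int_1^\infty\!\frac{ds}{Ik_1s^{2q-1}}+\int_0^1\!\frac{ds}{k_2s^{2p-1}}=T.
\]
So $m(t)\le r$ for $T\le t<t^*$. By \eqref{map} and the mean value theorem,
$|y-x_r|\le\bar\rho|z_1|/2$. This proves \eqref{claim} for $t<t^*$.

\textbf{Step 2: The remaining signals.} Step~1 and \eqref{filter} give
\begin{equation}\label{box}
\begin{aligned}
|z_i|&\le B:=\max\{m(0),r\},\\
|\hat\varphi_i|&\le\Gamma_i:=|\hat\varphi_i(0)|
+\varepsilon_i\bar S_iB^2/\tau_i
\end{aligned}
\end{equation}
for $1\le i\le n$. By \eqref{alpha} and \eqref{map} the $\alpha_i$ are
bounded, and hence so are $w$, $d$ and $g$. In particular, the constraints
hold.

Suppose that $t^*<\infty$. By \eqref{w} and \eqref{adapt}, $(w,\hat\varphi)$
has a bounded derivative on $[0,t^*)$, so each formula for $d$ is Lipschitz
in $t$ there. In Cases~1--3, $d$ must change by at least $\vartheta$ or
$\vartheta_1$ between updates. In Case~4, the $D_j$ are bounded. In every
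case there are only finitely many updates. The bounded solution therefore
extends beyond $t^*$, a contradiction.
\end{proof}

\begin{remark}[The estimates of \cite{gong}]
The proof in \cite{gong} uses
$b=\min_i\{2^qk_{1,i},2^pk_{2,i},\tau_i\}$ and $a=b/(n+1)^q$. Since
$a\le k_1$ and $b\le2k_2$,
\[
T\le T_{\max}:=\frac1{aI(q-1)}+\frac1{bI(1-p)},
\]
which is the settling time given there. The errors
$\tilde\varphi_i=\|H_i\|^2-\hat\varphi_i$ satisfy
$|\tilde\varphi_i|\le\gamma_i:=\|H_i\|^2+\Gamma_i$. For constant constraint
bounds, the $\Delta_i$ are bounded because $w$ is. These are the two bounds
that \cite{gong} assumes.

Its Lyapunov function is
$V=\sum_i(z_i^2/2+\tilde\varphi_i^2/(2\varepsilon_i))$. Put
$\bar V=(n+\bar\rho^2)r^2/2+\sum_i\gamma_i^2/(2\varepsilon_i)$ and
$c=(1-I)\max\{a\bar V^q,b\bar V^p\}$. For $t\ge T$, \eqref{claim} gives
$V\le\bar V$ and $|y-x_r|\le2\bar V^{1/2}$. Hence
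\begin{gather*}
V\le\min\Big\{\Big(\frac{c}{(1-I)a}\Big)^{1/q},
\Big(\frac{c}{(1-I)b}\Big)^{1/p}\Big\},\\
|y-x_r|\le2\Big(\frac{c}{(1-I)a}\Big)^{1/(2q)}.
\end{gather*}
These are the concluding estimates of \cite{gong}, with a different $c$. The
expression for $c$ printed there contains the signals $\tilde\varphi_i$ and
their unknown bounds, and we claim no numerical comparison between the two.
\end{remark}

\begin{remark}[Tuning]
Given the $M_i$, any prescribed $r>0$ satisfies \eqref{r} once $\Phi$ is
small and the $k_{1,i}$ are large. As a function of $(t,w,\hat\varphi)$,
$U_i$ involves neither $\Phi$ nor $k_{1,i},\dots,k_{1,n}$. On fixed
approximation regions the gains can therefore be chosen in the order
$i=1,\dots,n$. Assumption~\ref{as} must hold for the loop so tuned.
\end{remark}

\begin{remark}[The approximation hypothesis]\label{local}
Assumption~\ref{as} cannot simply be dropped, here or in \cite{gong}. If
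$n\ge2$ and $h_1\equiv1$, then $x_1$ violates its constraint under every
input. It is enough, however, to know \eqref{M} while
$(z_1,\dots,z_n,\hat\varphi)$ lies in some open set containing the compact
box \eqref{box}. Up to the first exit from that set, the proof keeps the
solution in the box, so by continuity no exit occurs.
\end{remark}

\begin{remark}[The rate bound]\label{self}
The sample $|\dot d(t_j)|$ cannot in general serve as $D_j$. Take $n=1$,
$h_1=0$, constant constraint bounds, $x_1(0)=0$, and a reference that
vanishes near $t=0$. Then $d(0)=\dot d(0)=0$, so the sampled rule gives
$g=0$ and $x_1=0$ on $[0,\vartheta_1/\pi)$. The tracking error equals $|x_r|$
on this interval whatever the gains, and the interval is arbitrarily long for
small $\pi$.
\end{remark}

\section{Illustrative Examples}\label{s4}

We verify the hypothesis in advance by Remark~\ref{local}, taking $H_i=0$ and
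$\lambda_i=M_i$. Let $\rho_{i1}=\rho_{i2}=1$, $q=3/2$, $p=3/4$, $I=1/2$ and
$\hat\varphi_i(0)=0$.

First let $n=1$, with any smooth $h_1$, and let $0<r<\beta$ be arbitrary. On
$|z_1|<\beta$, the function $U_1=\Delta_1h_1+z_1/2+k_{2,1}\sg{z_1}{1/2}$ has
a bound independent of $k_{1,1}$ and $\Phi$. Choose these two parameters to
satisfy \eqref{r}. Theorem~\ref{main} then applies whenever $|z_1(0)|<\beta$.

Next let $x_r=0$ and consider, for any smooth $h_2$,
\[
\dot x_1=(1-x_1^2)x_2,\qquad \dot x_2=g+h_2(x_1,x_2).
\]
Here $L_1=2\tanh(w_2/2)-w_2$, so $|L_1|\le|w_2|^3/12$. Take $k_{1,1}=4000$,
$k_{2,i}=0.1$, $\bar S_i\le1$ and $\tau_i\ge\varepsilon_i$. On the open set
$|z_i|<0.01$, $|\hat\varphi_i|<1$ ($i=1,2$), we have
$|w_2|=|z_2+\alpha_1|\le0.42$, and so
\[
|U_1|\le0.0062+0.005+0.01<0.022=:M_1.
\]
For $r=0.004$, the gain condition in \eqref{r} with $i=1$ reads
$0.032\ge0.028$. On the same set, $U_2$ has a bound $M_2$ independent of
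$k_{1,2}$ and $\Phi$. Thus \eqref{r} holds for sufficiently large
$k_{1,2}\ge4000$ and small $\Phi$. If $m(0)<0.01$, the box \eqref{box} lies
in the open set, and $|y(t)|\le0.002$ for $t\ge T=20.0005$.

\section{Conclusion}\label{s5}

Under the approximation hypothesis of \cite{gong}, and with a valid rate
bound in the self-triggered case, practical fixed-time tracking follows from
the scalar inequality \eqref{key}. The estimates enter it only through a
lower bound, and the triggering error only through its sign. The argument
does not show that adaptation improves the accuracy, and it leaves open which
plants of general order satisfy the hypothesis on large sets of initial
states.

\section*{Appendix: Proof of \eqref{z}}

For $i<n$, insert $w_{i+1}=z_{i+1}+\alpha_i$ into \eqref{w}. For $i=n$,
insert $\Delta_ng=z_{n+1}+\Delta_n\alpha_n$. Now use \eqref{alpha}. For
$i=1$, the term $\dot w_s$ in $\alpha_1$ cancels the one in
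$\dot z_1=\dot w_1-\dot w_s$. In every case,
\[
\dot z_i=z_{i+1}+v_i+L_i-\dot\alpha_{i-1}.
\]
By \eqref{U},
$L_i-\dot\alpha_{i-1}=U_i-z_{i-1}-\frac12z_i-k_{2,i}\sg{z_i}{2p-1}$.
Together with the definition of $v_i$, this is \eqref{z}.

\end{document}
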